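# Robust stress scenarios: Gaussian–Wishart limit laws and a moment formula for the most likely scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study market factors conditioned on a large loss in a linear portfolio, without assuming elliptical symmetry. We assume that the conditional law has a nondegenerate limit after affine normalization, and that this limit is *robust*: it is shared by all half-spaces that overlap the stress event in sufficiently high proportion. We determine all robust limits with nonpositive extreme value index, in every dimension. They are quadratic images of Gaussian and gamma variables, or bounded analogues of these, and they can be skewed. In contrast, for regularly varying factors with a positive continuous tail density in dimension at least three, robustness at a single portfolio forces an elliptical limit. We also prove that every mode of a robust limit with a bounded density and finite third moments satisfies one explicit moment equation, which contains no tail index. Under a convexity condition on the density and a nondegeneracy condition, this equation gives a consistent estimator of the most likely loss scenario.

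## 1. Introduction

A reverse stress test fixes a loss level and asks for the most likely movement of the market factors that reaches it. The answer is the mode of a conditional distribution in the far tail, where there are too few observations to estimate a multivariate density. Glasserman *et al.* (2015) avoid density estimation by estimating the conditional mean and rescaling it. For elliptically contoured factors they show that the limiting scale factor is $1$ for exponential-type tails and $(\nu-1)/\nu$ for regularly varying tails of index $\nu$.

Their empirical likelihood regions are designed to reflect skewness in extreme data, but the passage from mean to mode assumes a symmetry that excludes skewness across factors. This raises two questions. Which shapes can a stressed distribution have without that symmetry? Can its mode still be recovered from a few moments?

We address these questions by keeping one consequence of ellipticity, in a local form. In an elliptical model the limiting shape of the stressed distribution is the same for every portfolio. We ask only that it survive small changes to one given stress event, and we call this property robustness. There are three main results.

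- Theorem 1 shows that a robust limit satisfies a family of integration by parts identities, one for each way of perturbing the stress event.
- Theorem 2 solves these identities when the extreme value index $\tau$ of the loss is nonpositive. If $\tau=0$, the excess loss is exponential and the other coordinates form an independent *Gaussian–Wishart* vector. If $\tau<0$, the limit is a bounded analogue. All these laws occur. For regularly varying factors with a positive continuous tail density in dimension $d\ge3$, the only solution is elliptical.
- Theorem 3 gives a moment equation for the mode, assuming a bounded density and finite third moments. The equation is the same for all tails and shapes.

We do not classify the remaining limits with $\tau>0$, although Theorems 1 and 3 apply to them.

The closest earlier work is the theory of high risk scenarios of Balkema and Embrechts (2007). They study limits that are the same in all directions and exhibit a one-parameter family of them: the Euclidean Pareto, Gauss-exponential and parabolic power laws. We take from them the affine normalization and the idea of studying the symmetry group of a limiting measure. Our hypothesis is local, and the resulting family is much larger. Balkema (2006) classifies tail measures under an assumption of cylinder symmetry. If the conditioning direction is held fixed, as in Heffernan and Tawn (2004), the law of the other factors is essentially unrestricted. Other approaches to non-elliptical stress scenarios use density estimation (Cai *et al.* 2011), vine copulas (Zhou and Nolde 2024) or generative models (Gupta and Deo 2026).

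One step of our classification describes the exponential families whose members are affine images of one another. Such families are studied by Casalis (1991) and Balkema *et al.* (2001). The underlying algebra is due to Vinberg (1963) and Shima (1980), and on homogeneous cones the laws are the Riesz laws of Gindikin (1975) and Ishi (2000). We know of no source for the general statement needed here, so we prove it directly. The mode formula descends from the skewness rule of Pearson (1895). Its exactness is akin to that of saddlepoint formulas in transformation models (Barndorff-Nielsen 1983).

Section 2 defines robustness, section 3 gives the classification, and section 4 treats the most likely scenario. Section 5 concludes. All proofs are in the appendix.

## 2. Robust stress tests

Let $Z$ be a vector of factor changes in $\mathbb R^d$, $d\ge2$, whose law gives zero mass to hyperplanes. A portfolio $c\neq 0$ and a loss level $\ell$ define the stress event $\{z:c\cdot z\ge\ell\}$, which is a half-space. Write points as $y=(u,v)\in\mathbb R^{d-1}\times\mathbb R$ and set $H_+=\{v\ge0\}$. A measure is *full* if it is not concentrated on a hyperplane.

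Let $H_n$ be half-spaces with $0<p_n=\mathbb P(Z\in H_n)\to0$. We say that they have *limit shape* $W=(U,V)$ if the law of $W$ is full and there are invertible affine maps $\beta_n$, with $\beta_nH_+=H_n$, such that
$$(\beta_n^{-1}Z\mid Z\in H_n)\Rightarrow W .$$
Thus $V$ is the normalized excess loss and $U$ collects the other coordinates.

**DEFINITION 1** The limit shape $W$ is *robust* if there is a $\delta>0$ such that every sequence of half-spaces $J_n$ with
$$\mathbb P(Z\in J_n\,\triangle\,H_n)\le\delta p_n$$
also has limit shape $W$.

The normalizing maps may depend on $J_n$, and $\delta$ may be arbitrarily small. In the multivariate normal, Laplace and $t$ models the limit shape is robust by symmetry.

An affine vector field $X(y)=Ay+b$ acts on functions by $X\varphi=(Ay+b)\cdot\nabla\varphi$.

**THEOREM 1** *Let $W=(U,V)$ be a robust limit shape. Then $V>0$ almost surely. For every affine function $\xi$ on $\mathbb R^d$ there are an affine vector field $X$ and a constant $\chi(X)$ such that $Xv-\xi$ is a multiple of $v$ and*
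$$\mathbb E[X\varphi(W)]=-\chi(X)\,\mathbb E[\varphi(W)]\qquad\text{for all }\varphi\in C_c^\infty(\{v>0\}).\tag{1}$$
*After rescaling $v$, there is a $\tau\in\mathbb R$ with $\mathbb P(V>x)=(1+\tau x)_+^{-1/\tau}$ for $x\ge0$, read as $e^{-x}$ if $\tau=0$.*

We use this scaling of $v$ from now on.

## 3. The limit shapes

### 3.1. Gaussian–Wishart vectors

Consider finitely many pairs $(T_i,N_i)$, called *layers*, with all variables independent. Each $N_i$ is standard normal in $\mathbb R^{n_i}$, where $n_i\ge0$. For $i$ in a subset $I$ of the indices, $T_i>0$ and $T_i^2$ is gamma with shape $\alpha_i>0$ and scale 1. For the other indices $T_i=1$. The joint density of $(T,N)$ is proportional to
$$e^{-R}\prod_{i\in I}T_i^{2\alpha_i-1},\qquad R=\sum_{i\in I}T_i^2+\frac12\sum_i|N_i|^2 .$$

Let $Q(T,N)=\sum_iQ_i(T_i,N_i)$, where each $Q_i$ is a quadratic form with values in $\mathbb R^k$. A *substitution* is a map
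$$\sigma:(T_i,N_i)\mapsto(\lambda_iT_i,\ A_iN_i+T_ib_i),$$
with $A_i$ invertible, $\lambda_i>0$, and $\lambda_i=1$ for $i\notin I$. We call $Q$ *homogeneous* if, for every small $a\in\mathbb R^k$, there are a substitution $\sigma$ and an affine map $g$ with
$$(R-a\cdot Q)\circ\sigma=R+\text{const},\qquad Q\circ\sigma=g\circ Q.\tag{2}$$
In words, completing the square changes $Q$ only by an affine map. This condition is algebraic and does not involve the shapes $\alpha_i$.

**DEFINITION 2** A *Gaussian–Wishart vector* is a vector $Q(T,N)$ whose law is full, with $Q$ homogeneous.

Examples are a normal vector $N$, a gamma variable $T^2$, the pair $(N,NN^\top)$, and the pair $(T^2,TN)$ consisting of a random variance and normal returns with that variance. Wishart matrices are examples through Bartlett's decomposition $\sum_ib_ib_i^\top$, with $b_i=(0,\dots,0,\sqrt2T_i,N_i)$. Independent examples can be concatenated.

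For a law $\mu$, let $\mu_a(dx)\propto e^{a\cdot x}\mu(dx)$ denote its exponential tilt.

**PROPOSITION 1** *Let $\mu$ be a full law on $\mathbb R^k$ whose moment generating function is finite near $0$. Then $\mu_a$ is an affine image of $\mu$ for all small $a$ if and only if $\mu$ is the law of a Gaussian–Wishart vector. In that case $Q$ can be chosen so that $T_iN_i$, and $T_i^2$ for $i\in I$, are linear functions of $Q_i(T_i,N_i)$.*

### 3.2. Classification

**THEOREM 2**

(i) *The robust limit shapes with $\tau=0$ are exactly the vectors $(Y+Vb,V)$. Here $b\in\mathbb R^{d-1}$, $V$ is standard exponential, and $Y$ is an independent Gaussian–Wishart vector in $\mathbb R^{d-1}$.*

(ii) *The robust limit shapes with $\tau<0$ are exactly the vectors $Q(T,N)$ with full law that arise as follows. The map $Q$ is homogeneous, takes values in $\mathbb R^d$, and has last coordinate $\kappa-R$, where*
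$$\kappa=-1/\tau=\sum_{i\in I}\alpha_i+\frac12\sum_in_i .$$
*The variables $(T,N)$ have density proportional to $\prod_{i\in I}T_i^{2\alpha_i-1}$ on $\{R\le\kappa\}$.*

(iii) *Let $d\ge3$ and $\nu>0$. Let $f$ be continuous, positive and homogeneous of degree $-(d+\nu)$ on $\mathbb R^d\setminus\{0\}$. Suppose that, in affine coordinates in which the stress event is $\{c\cdot y\ge1\}$, a robust limit shape has density proportional to $f$. Then, for some positive definite $\Sigma$,*
$$f(y)=(y^\top\Sigma^{-1}y)^{-(d+\nu)/2}\qquad\text{whenever }c\cdot y>0 .$$

Parts (i) and (ii) assume no density and no moments. Taking $Y$ normal in (i) gives the Gauss-exponential law. Part (ii) contains the parabolic power laws and the Dirichlet laws.

Part (iii) concerns the limit produced by multivariate regular variation with tail density $f$. It shows that in this setting, for $\nu>1$, the factor $(\nu-1)/\nu$ between the limiting mean and mode follows from robustness at one portfolio. The condition $d\ge3$ is needed. In the plane, the polar expression $r^{-2-\nu}e^{b\theta}$ on a sector wider than a half-plane gives a counterexample.

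## 4. From conditional moments to the most likely scenario

### 4.1. The moment equation

Consider a law on a stress event, with excess loss $V$ and finite third moments. Let $m$ and $\Sigma$ be its mean and covariance after weighting each outcome by $V/\mathbb E V$. Define
$$\omega(y)=d+4-(y-m)^\top\Sigma^{-1}(y-m)-4v\,\frac{\mathbb EV}{\mathbb EV^2}.\tag{3}$$
This weight does not depend on the choice of affine coordinates or on the unit of loss. A *mode* of a bounded density is a point such that the essential supremum over each of its neighbourhoods equals the global essential supremum.

**THEOREM 3** *Let $W$ be a robust limit shape with a bounded density and finite third moments. Then every mode $y^*$ satisfies*
$$\mathbb E[\omega(W)(W-y^*)]=0.\tag{4}$$
*In particular, $y^*=\mathbb E[\omega(W)W]/\mathbb E[\omega(W)]$ whenever $\mathbb E[\omega(W)]\neq0$. This last condition holds if $\tau=0$ and in the setting of Theorem 2(iii).*

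In the setting of Theorem 2(i), equation (4) reduces to $v^*=0$ and
$$u^*=\mathbb EY-\tfrac12\,\mathbb E\big[(Y-\mathbb EY)\,D_Y^2\big],\tag{5}$$
where $D_Y$ is the Mahalanobis distance of $Y$ from its mean. Pearson's correction for skewness is therefore exact for these laws.

### 4.2. Estimation

Suppose that $Z$ has an upper semicontinuous density $f_Z$, and let $z_n^*$ maximize it over $H_n$. Let $\tilde z_n$ be the ratio $\mathbb E[\omega Z\mid H_n]/\mathbb E[\omega\mid H_n]$, with $\omega$ computed from the conditional law. Let $\hat z_n$ be the same ratio for the empirical law of $k_n\to\infty$ independent observations from that conditional law.

**COROLLARY 1** *Suppose that $f_Z^{-1/(d+\nu)}$ is convex for some $\nu>3$, and that $H_n$ has a robust limit shape $W$ with $\mathbb E[\omega(W)]\ne0$.*

(i) *Both $\beta_n^{-1}\tilde z_n-\beta_n^{-1}z_n^*$ and $\beta_n^{-1}\hat z_n-\beta_n^{-1}z_n^*$ tend to zero, the second in probability.*

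(ii) *If $\nu>6$, then $\sqrt{k_n}\,(\beta_n^{-1}\hat z_n-\beta_n^{-1}\tilde z_n)$ converges to a centred normal law that is nondegenerate in the hyperplane $\{v=0\}$.*

The convexity condition holds for the $t_\nu$ density, and it holds for every $\nu$ when $f_Z$ is log-concave. Part (i) says that the error is negligible relative to the spread of the stressed distribution. In part (ii), $\tilde z_n$ may be replaced by $z_n^*$ if $k_n$ grows slowly enough. A quantitative condition on $k_n$ would require a rate of convergence to the limit shape.

### 4.3. An example

Let the factors be independent gamma variables with shape $\alpha\ge1$ and scale 1. Take a portfolio with $c_1>c_j>0$ for $j\ge2$, and put $r_j=1-c_j/c_1$. Use the coordinates $u=(Z_2,\dots,Z_d)$ and $v=(c\cdot Z-\ell)/c_1$. As $\ell\to\infty$, the conditional density tends to a multiple of
$$e^{-v}\prod_{j\ge2}u_j^{\alpha-1}e^{-r_ju_j}.$$
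A small change of the stress event changes only the rates $r_j$, so the limit is robust.

The conditional mean of $Z_j$ tends to $\alpha/r_j$, whereas its most likely value tends to $(\alpha-1)/r_j$. Scaling the mean by a factor that tends to one therefore leaves a limiting Mahalanobis error of at least $\sqrt{(d-1)/\alpha}$. Formula (5) subtracts exactly $1/r_j$ and removes this error.

## 5. Concluding remarks

Robustness has different consequences for light and heavy tails. When $\tau\le0$ it permits skewed stress distributions, and Theorem 2 lists them. Under regular variation with a positive continuous tail density and $d\ge3$, it leads back to ellipticity, so it is a strong restriction there. One moment equation locates the most likely scenario in both cases. We have not classified the other heavy-tailed limits, and we have not studied the estimator in small samples.

## References

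Balkema, A.A., Klüppelberg, C. and Resnick, S.I., Stability for multivariate exponential families. *J. Math. Sci.*, 2001, **106**, 2777–2791.

Balkema, G., Cylinder symmetric measures with the tail property. *Publ. Inst. Math.*, 2006, **80**(94), 7–27.

Balkema, G. and Embrechts, P., *High Risk Scenarios and Extremes: A Geometric Approach*, 2007 (European Mathematical Society: Zürich).

Barndorff-Nielsen, O., On a formula for the distribution of the maximum likelihood estimator. *Biometrika*, 1983, **70**, 343–365.

Billingsley, P., Convergence of types in $k$-space. *Z. Wahrsch. Verw. Gebiete*, 1966, **5**, 175–179.

Bochnak, J., Coste, M. and Roy, M.-F., *Real Algebraic Geometry*, 1998 (Springer: Berlin).

Cai, J.-J., Einmahl, J.H.J. and de Haan, L., Estimation of extreme risk regions under multivariate regular variation. *Ann. Statist.*, 2011, **39**, 1803–1826.

Casalis, M., Familles exponentielles naturelles sur $\mathbb R^d$ invariantes par un groupe. *Int. Statist. Rev.*, 1991, **59**, 241–262.

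Gindikin, S.G., Invariant generalized functions in homogeneous domains. *Funct. Anal. Appl.*, 1975, **9**, 50–52.

Glasserman, P., Kang, C. and Kang, W., Stress scenario selection by empirical likelihood. *Quant. Finance*, 2015, **15**, 25–41.

Gupta, M. and Deo, A., Simulating stress laws under extremal dependence: Characterizing what generative models must preserve. arXiv:2608.13056, 2026.

Han, Q. and Wellner, J.A., Approximation and estimation of $s$-concave densities via Rényi divergences. *Ann. Statist.*, 2016, **44**, 1332–1359.

Heffernan, J.E. and Tawn, J.A., A conditional approach for multivariate extreme values. *J. R. Statist. Soc. B*, 2004, **66**, 497–546.

Ishi, H., Positive Riesz distributions on homogeneous cones. *J. Math. Soc. Japan*, 2000, **52**, 161–186.

Pearson, K., Contributions to the mathematical theory of evolution II: Skew variation in homogeneous material. *Phil. Trans. R. Soc. A*, 1895, **186**, 343–414.

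Rockafellar, R.T. and Wets, R.J.-B., *Variational Analysis*, 1998 (Springer: Berlin).

Shima, H., Homogeneous Hessian manifolds. *Ann. Inst. Fourier*, 1980, **30**(3), 91–128.

Vinberg, E.B., The theory of convex homogeneous cones. *Trans. Moscow Math. Soc.*, 1963, **12**, 340–403.

Zhou, M. and Nolde, N., Reverse stress testing via multivariate modeling with vine copulas. arXiv:2404.00109, 2024.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $w$ be the law of $W$, and set $\rho_n(B)=\mathbb P(Z\in\beta_nB)/p_n$. Then $\rho_n|_{H_+}\Rightarrow w$. Since $w$ is full, we may shrink $\delta$ so that every hyperplane has $w$-mass below $1-2\delta$. Half-spaces are said to converge if suitable defining affine functions converge.

We use convergence of types (Billingsley 1966). If finite measures $\mu_n$ and their images $g_n\mu_n$ under invertible affine maps both converge to full measures, then $(g_n)$ is relatively compact in the affine group.

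**LEMMA 1** *If $\rho_n(J_n\triangle H_+)\le\delta$, then along a subsequence $\rho_n(J_n)\to b$, $J_n\to gH_+$ and $\rho_n|_{J_n}\Rightarrow b\,gw$, for some $b>0$ and some invertible affine $g$.*

*Proof* Robustness gives maps $g_n$ with $g_nH_+=J_n$ and $g_n^{-1}(\rho_n|_{J_n})/\rho_n(J_n)\Rightarrow w$. The measures $\rho_n|_{J_n\cap H_+}$ and their images under $g_n^{-1}$ are tight. Their limit points have mass at least $1-\delta$ and are dominated by $(1+\delta)w$, so they are full. Convergence of types now applies. $\square$

**LEMMA 2** *We have $w(v=0)=0$. Moreover, $\rho_n(J_n\triangle H_+)\to0$ whenever $J_n\to H_+$.*

*Proof* Suppose that $w(v=0)>0$, and take $0<\delta'<\min(\delta,w(v=0))$. Choose $x_n$ with $\rho_n(0\le v<x_n)=\delta'$. Then $x_n\to0$. Apply Lemma 1 to $\{v\ge x_n\}$. The limit is $(1-\delta')gw$ with $gH_+=H_+$, and it agrees with $w$ on $\{v>0\}$. Hence $w(v>0)=(1-\delta')w(v>0)$, which contradicts fullness.

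Now let $J_n\to H_+$. By the first part, $\rho_n(H_+\setminus J_n)\to0$. Suppose that $\rho_n(J_n\setminus H_+)>\delta'$ along a subsequence, where $0<\delta'\le\delta/2$. Interpolate linearly between $v$ and the function defining $J_n$. Since hyperplanes are null, we obtain half-spaces $J_n'\to H_+$ with $\rho_n(J_n'\setminus H_+)=\delta'$. By Lemma 1, a subsequence of $\rho_n|_{J_n'}$ converges to a measure that gives no mass to the closed set $\{v\le0\}$. This contradicts the portmanteau theorem. $\square$

We turn to the theorem. If $\xi$ is a multiple of $v$, take $X=0$. Otherwise put $J^\varepsilon=\{v+\varepsilon\xi\ge0\}$. Lemma 2 and a diagonal argument show that $\limsup_n\rho_n(J^\varepsilon\triangle H_+)\to0$ as $\varepsilon\downarrow0$. Lemma 1 therefore gives $g_\varepsilon$ and $b_\varepsilon\to1$ such that
$$g_\varepsilon H_+=J^\varepsilon,\qquad b_\varepsilon\,g_\varepsilon w=w\quad\text{on the interior of }H_+\cap J^\varepsilon.\tag{A1}$$

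In particular $g_\varepsilon w\Rightarrow w$. Along a sequence of $\varepsilon$, the maps $g_\varepsilon$ thus converge to an element of the closed group $S=\{s:sH_+=H_+,\ sw=w\}$. Right multiplication by $S$ preserves (A1). We may therefore assume that $g_\varepsilon=\exp X_\varepsilon$, where $0\neq X_\varepsilon\to0$ lies in a fixed linear complement of the Lie algebra of $S$.

Pass to a subsequence with $X_\varepsilon/|X_\varepsilon|\to X$. For $\varphi\in C_c^\infty(\{v>0\})$ and small $\varepsilon$, (A1) gives
$$\int\frac{\varphi\circ g_\varepsilon-\varphi}{|X_\varepsilon|}\,dw=\frac{b_\varepsilon^{-1}-1}{|X_\varepsilon|}\int\varphi\,dw .$$
The left side converges, so $X$ satisfies (1). Integrating (1) along the flow gives
$$w(e^{tX}B)=e^{t\chi(X)}w(B)\quad\text{if }e^{sX}B\subset\{v>0\}\text{ for }0\le s\le t.\tag{A2}$$

Since $v\circ g_\varepsilon^{-1}$ lies in the span of $v$ and $\xi$, so does $Xv$. If $Xv$ were a multiple of $v$, the flow would preserve $\{v>0\}$. By (A2) it would then preserve $w$, so $X$ would belong to the Lie algebra of $S$. This is impossible. Hence a multiple of $X$ has the required properties.

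Taking $\xi=1$ gives a field $X_0$ with $X_0v=1+\tau v$ for some $\tau$. For $t\ge0$ its flow $\gamma_t$ maps $\{v>0\}$ onto $\{v>(e^{\tau t}-1)/\tau\}$, and this set has mass $e^{t\chi(X_0)}$. If $\chi(X_0)=0$, the law of $V$ is invariant under the flow and is therefore a point mass, contrary to fullness. So $\chi(X_0)<0$. Rescaling $v$ and $X_0$ makes $\chi(X_0)=-1$ and gives the stated law of $V$. $\square$

Let $\mathfrak g$ be the space of all affine fields satisfying (1). Applying (1) twice shows that $\mathfrak g$ is a Lie algebra and that $\chi$ vanishes on brackets. We have proved that
$$\mathfrak gv+\mathbb Rv=\{\text{all affine functions}\}.\tag{A3}$$

### A.2. Proof of Proposition 1

A substitution multiplies the measure $\prod_{i\in I}T_i^{2\alpha_i-1}dT\,dN$ by a constant. Thus (2) implies $g\mu=\mu_a$, which proves sufficiency. For necessity we start with a case of Shima's (1980) structure theorem.

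**LEMMA 3** *Let $\Lambda$ be a smooth function on all of $\mathbb R^k$ with positive definite Hessian. If the Hessian is invariant under a transitive connected solvable group of affine maps, then $\Lambda$ is quadratic.*

*Proof* By Lie's theorem, the linear parts preserve a line $F$, or a plane $F$ on which they act by complex scalars. We first show that $\Lambda$ is quadratic on each coset of $F$.

Suppose that $F=\mathbb Re$. The ratio $\Lambda_{eee}/\Lambda_{ee}^{3/2}$ is invariant and hence constant. So $\Lambda_{ee}^{-1/2}$ is affine on each coset. Being positive on a whole line, it is constant there.

Suppose that $F$ is a plane. The identity component of the stabilizer of a coset acts transitively on that coset, by maps $\zeta\mapsto\lambda\zeta+b$. Such a group contains all translations. If it is abelian, this follows because it has no fixed point. Otherwise its commutator subgroup consists of the translations along a line or along the whole plane. In the first case every $\lambda$ is real and the action on the quotient line is abelian and transitive, which forces $\lambda\equiv1$, a contradiction. Hence the Hessian along $F$ is constant on each coset.

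We can now write
$$\Lambda(z,\theta)=\tfrac12z^\top\Phi(\theta)z+b(\theta)\cdot z+\psi(\theta),\qquad z\in F.\tag{A4}$$
The limit of $\Lambda(tz,\theta)/t^2$ as $t\to\infty$ is jointly convex. Its Legendre transform in $z$ is concave in $\theta$, so $n^\top\Phi(\theta)^{-1}n$ is concave for each $n$. A nonnegative concave function on a whole space is constant, so $\Phi$ is constant. Convexity in $\theta$ for every $z$ then makes $b$ affine.

The Hessian of $\psi-\frac12b^\top\Phi^{-1}b$ is the Schur complement of $\Lambda_{zz}$. It is invariant under the induced action on $\mathbb R^k/F$. Induction on $k$ completes the proof. $\square$

*Step 1: a solvable group.* Let $Y\sim\mu$, let $\Lambda(a)=\log\mathbb Ee^{a\cdot Y}$, and let $\Theta$ be the interior of the domain of $\Lambda$. The affine maps $g$ with $g\mu=\mu_a$ for some $a\in\Theta$ form a group $\Gamma$. It acts affinely on $\Theta$ through $g\mu_a=\mu_{g\cdot a}$, and $\Lambda(g\cdot a)-\Lambda(a)$ is affine in $a$.

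Near $0$, the parameter $a$ is a continuous function of the mean of $\mu_a$. Hence $\Gamma$ is locally closed, and so it is a Lie group. By hypothesis, the orbit of $0$ under its identity component is open. The action preserves the Riemannian metric $\nabla^2\Lambda$, so an open orbit is also closed and equals $\Theta$.

Write the identity component as $\mathrm{Rad}\cdot ANK$, using the Levi and Iwasawa decompositions. The compact group $K$ fixes a point of the convex set $\Theta$. Therefore the connected solvable group $G=\mathrm{Rad}\cdot AN$ is transitive.

We prove by induction on $k$ that $Y=Q(T,N)$, that $(T,N)$ is a function of $Y$, and that $G$ acts on $(T,N)$ by substitutions. Let $E$ be the space of directions of the lines contained in $\Theta$. It is invariant under $G$.

*Step 2: the case $E\ne0$.* Apply Lemma 3 to each coset of $E$ in $\Theta$. This gives (A4) with $z\in E$ and with $\theta$ in a convex domain $\Theta'$ that contains no line.

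The set $\Theta'\cap(2\theta-\Theta')$ is bounded, so the affine automorphisms of $\Theta'$ that fix $\theta$ form a bounded group. The Schur complement of $\Lambda_{zz}$ is invariant under $G$, so it is bounded in $z$ for fixed $\theta$. It is also polynomial in $z$, and hence independent of $z$.

Put $M=\Phi^{-1}$. Up to sign, this Schur complement is the $\theta$-Hessian of the partial Legendre transform
$$\tfrac12(n-b)^\top M(n-b)-\psi .$$
It follows that $M$ and $Mb$ are affine in $\theta$.

Choose coordinates $Y=(N,Y'')$ in which $N$ is centred, has identity covariance, and is uncorrelated with $Y''$. Then $Mb\equiv0$, and
$$\log\mathbb Ee^{z\cdot N+\theta\cdot Y''}=\tfrac12z^\top M(\theta)^{-1}z+\psi(\theta),\qquad \tfrac12n^\top M(\theta)n=\tfrac12|n|^2-\theta\cdot B(n),\tag{A5}$$
for some quadratic map $B$. Thus $N$ is standard normal. Inverting the transform in $z$ gives
$$\mathbb E[e^{\theta\cdot Y''}\mid N]=e^{\psi(\theta)}\det M(\theta)^{1/2}e^{\theta\cdot B(N)}.$$
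Hence $Y'=Y''-B(N)$ is independent of $N$. We have found a layer with $T=1$. Since $E$ is invariant, $G$ acts on $N$ by affine maps.

*Step 3: the case $E=0$.* The domain $\Theta$ is unbounded, since otherwise $G$ would fix its centroid. Its recession cone is therefore nonzero and pointed.

The group $G$ preserves a ray in this cone. To see this, take a chain of subalgebras, each an ideal of codimension one in the next. If a real weight space of one subalgebra meets the cone nontrivially, then the next subalgebra preserves that weight space. The Perron–Frobenius theorem supplies an eigenvector of the additional generator in the intersection.

Write $a=(s,a')$ and $Y=(Y_1,Y_2)$, with the invariant ray pointing towards $s=-\infty$. As in Lemma 3, $\Lambda_{ss}^{-1/2}$ is affine in $s$ with a constant slope. The slope is nonzero, since otherwise $Y_1$ would be normal and $E\neq 0$. Hence, for some $\alpha>0$,
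$$\Lambda(s,a')=-\alpha\log(s_0(a')-s)+sb(a')+\psi(a').$$
Convexity of $\Theta$ makes $s_0$ concave. Letting $s\to-\infty$ shows first that $sb(a')$ is jointly convex, so that $b$ is constant, and then that $\psi$ is convex. After an affine change of $Y$,
$$\Lambda(s,a')=-\alpha\log(1-s-l(a'))+\psi(a'),$$
where $l$ and $\psi$ are convex and vanish at $0$ together with their gradients. Thus $Y_1=T^2$ is gamma with shape $\alpha$, and
$$\mathbb E[e^{a'\cdot Y_2}\mid T]=\exp\big(T^2l(a')+\psi(a')\big).\tag{A6}$$

Invariance of $\Lambda_{ss}$ shows that each $g\in G$ multiplies $1-s-l$ by a constant. Up to affine terms, it therefore multiplies $l$ by that constant and preserves $\psi$. Choose $g$ with $g\cdot0=(-3,0)$. It acts on $a'$ by a linear map $C$ satisfying
$$l(Ca')=4l(a'),\qquad\psi(Ca')=\psi(a').$$

The Hessians of $l$ and $\psi$ at $0$ are positive semidefinite, and their sum is positive definite. The map $C$ multiplies the first by 4 and preserves the second. Consequently there is an invariant splitting $a'=(z,\theta)$ with the following properties. The $z$-space is the kernel of $\nabla^2\psi(0)$, and $C/2$ is an isometry on it. The $\theta$-space is the kernel of $\nabla^2l(0)$, and $C$ is an isometry on it.

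Apply $C^{-j}$ along a sequence of $j$ for which the powers of both isometries tend to the identity. Near $0$ we obtain $\psi(z,\theta)=\psi(0,\theta)$ and $l(0,\theta)=0$. Since $l\ge0$, its gradient also vanishes at $z=0$. Taylor's formula, along the same sequence, gives
$$l(z,\theta)=\tfrac12z^\top\Phi(\theta)z.$$

By transitivity, $\nabla^2l$ has constant rank, equal to the dimension of the $z$-space. The Schur complement of $l_{zz}$ therefore vanishes. As in Step 2, $M=\Phi^{-1}$ is affine, and we normalize it so that $M(0)=I$.

Write $Y_2=(TN,Y'')$. By (A6), the pair $(N,Y'')$ is independent of $T$ and satisfies (A5). Hence
$$Y=(T^2,\ TN,\ B(N)+Y'),$$
where $T$, $N$ and $Y'$ are independent and $N$ is standard normal.

The $z$-space is the kernel of the invariant form $\nabla^2\psi$, so $G$ acts affinely on $(T^2,TN)$. Under every small tilt, the support of $T^2$ starts at $0$, and $TN\to0$ in conditional probability as $T\to0$. The action therefore has no translation part. It is a substitution on $(T,N)$.

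*Step 4: the induction.* In both cases, an element $g\in G$ near the identity sends $Y'$ to $AY'+P(T,N)$, for a matrix $A$ and a polynomial $P$. Tilting preserves the independence of $Y'$ and $(T,N)$, so $P$ is constant.

Thus $G$ acts affinely on $Y'$ and produces all its small tilts. Restrict to the affine hull of $Y'$ and apply the induction hypothesis with the same group. A constant remainder is absorbed in a layer with $T_i=1$ and $n_i=0$.

Finally, if $g\mu=\mu_a$, the substitution induced by $g$ carries the law of $(T,N)$ to its tilt by $e^{a\cdot Q}$. Comparing densities gives (2). The last assertion of the proposition is clear from the construction. $\square$

### A.3. Proof of Theorem 2(i) and (ii)

Let $\tau\le0$. Every bounded set $B$ satisfies $\gamma_tB\subset\{v>0\}$ for large $t$. By (A2), the formula $\rho(B)=e^tw(\gamma_tB)$, for large $t$, defines an extension of $w$ to $\mathbb R^d$.

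Conjugation by $\gamma_t$ preserves $\mathfrak g$ and $\chi$. Hence (1) holds for $\rho$ and all test functions on $\mathbb R^d$. The group $G$ generated by $\mathfrak g$ therefore preserves $\rho$ up to constant factors. By (A3), every half-space near $H_+$ equals $gH_+$ for some $g\in G$.

*Necessity for $\tau=0$.* We have $\rho(v\ge s)=e^{-s}$ for all real $s$. Hence, for small $a$,
$$\rho(v-a\cdot u\ge s)=\exp\{-(s-l(a))/q(a)\}$$
for some $l(a)$ and $q(a)>0$. For each real $t$, the function
$$a\mapsto\inf_s\Big\{s+e^t\int(v-a\cdot u-s)_+\,d\rho\Big\}=l(a)+(t+1)q(a)$$
is convex. Letting $t\to\pm\infty$ shows that $q$ is affine, say $q(a)=1-a\cdot b$. Replacing $u$ by $u-vb$ makes $q\equiv1$. Then, for $\varphi\in C_c^\infty(\mathbb R)$,
$$\int\varphi(v-a\cdot u)\,d\rho=e^{l(a)}\int\varphi(s)e^{-s}ds.\tag{A7}$$

Using finitely many values of $a$, we get $\rho(v+2\varepsilon|u|\ge s)\le Ce^{-s}$ for some $\varepsilon>0$. So $e^{\varepsilon|u|/2}$ is integrable on each set $\{v+\varepsilon|u|\ge s\}$. We may therefore differentiate (A7) repeatedly at $a=0$.

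For each multi-index $j$, this shows that the image of $u^j\rho$ under $v$ has density $c_je^{-v}$ plus a polynomial. That image is finite on $[0,\infty)$, so the polynomial vanishes. The conditional moments of $u$ given $v$ are thus constant. They determine the conditional law, because $U$ has an exponential moment. Hence
$$\rho=\mu(du)\,e^{-v}dv$$
for a full law $\mu$.

In the coordinates $(u,v-a\cdot u)$, the law obtained by conditioning $\rho$ on $\{v\ge a\cdot u\}$ is $\mu_{-a}\otimes\mathrm{Exp}(1)$. It is the image of $w$ under an affine map that preserves $H_+$. Conditioning on the last coordinate shows that $\mu_{-a}$ is an affine image of $\mu$. Proposition 1 now applies.

*Necessity for $\tau<0$.* Put $\kappa=-1/\tau$ and $P=\kappa-v$. The measure $\rho$ lives on $\{P\ge0\}$, and $\rho(P\le x)=(x/\kappa)^\kappa$. Under the law $\mu\propto e^{-P}\rho$, the variable $P$ is therefore gamma with shape $\kappa$.

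Since $1+\tau v\in\mathfrak gv$ and $\tau\neq0$, (A3) shows that the linear parts of $P\circ g^{-1}$, $g\in G$, fill a neighbourhood of the linear part of $P$. Thus every small tilt of $\mu$ has the form $g\mu$. By Proposition 1, $\mu$ is the law of a Gaussian–Wishart vector $Q(T,N)$. We show that $P\circ Q=R$.

All the functions $P\circ g^{-1}$ are bounded below on the support of $\rho$. Hence $|y|\le C(1+P(y))$ there. Write $P\circ Q=\sum_iP_i(T_i,N_i)+\text{const}$. For $i\in I$, the quadratic form $P_i$ dominates a positive multiple of $T_i^2+|T_i||N_i|$, so it is positive definite. For $i\notin I$, the polynomial $P_i$ tends to infinity with $|N_i|$. Up to a constant it therefore equals $\frac12(N_i-m_i)^\top C_i(N_i-m_i)$, with $C_i$ positive definite.

Now compare the poles in the identity
$$\frac{d}{dt}\log\mathbb Ee^{tP\circ Q}=\frac{\kappa}{1-t}.$$
Each layer contributes a rational function to the left side. For $i\in I$ the moment generating function is a product of powers of polynomials in $t$, so the contribution has only simple poles. For $i\notin I$, a nonzero $m_i$ contributes a double pole with a positive coefficient. These cannot cancel, so every $m_i$ is zero.

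Since $\inf P\circ Q=0$, it follows that $P\circ Q$ is a positive definite quadratic form in the nonconstant variables. Finiteness of $\mathbb Ee^{tP\circ Q}$ for $t<1$ gives $P\circ Q\le R$. The two forms are comparable, so their distribution functions have the same power behaviour at $0$. This gives $\kappa=\sum_{i\in I}\alpha_i+\frac12\sum_in_i$. The two forms then have equal means, and hence they coincide. The formula $\rho\propto e^P\mu$ yields (ii).

*Sufficiency.* In case (i), take $b=0$ without loss of generality and let $\rho=\mu(du)e^{-v}dv$. In case (ii), let $\rho$ be the normalized image under $Q$ of $\prod_{i\in I}T_i^{2\alpha_i-1}dT\,dN$. Hyperplanes are $\rho$-null, because a nonzero polynomial vanishes only on a null set.

There is an affine map $\gamma$ that multiplies $\rho$ by a constant and moves $H_+$ to a smaller parallel half-space. In case (i) it is a vertical translation. In case (ii) it comes from (2), with $a\cdot Q$ equal to a small multiple of $R$ plus a constant. Together with (2), such maps show that $\rho$ conditioned on any half-space $J$ near $H_+$ equals $gw$, for some affine $g$ with $gH_+=J$.

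Let $Z\sim w$ and $\beta_n=\gamma^n$. Then $\rho_n$ increases to $\rho$. The half-spaces in a small neighbourhood $\mathcal U$ of $H_+$ are covered by finitely many half-spaces of finite $\rho$-mass. So $(\rho-\rho_n)(J)\to0$ uniformly over $J\in\mathcal U$.

It remains to show that $\rho_1(J\triangle H_+)\le\delta$ implies $J\in\mathcal U$ when $\delta$ is small. Otherwise a limit of normalized defining functions gives a nonzero affine function $\xi$, not a positive multiple of $v$, with $\xi v\ge0$ almost everywhere for $\rho_1$. Then $\xi$ vanishes on $\operatorname{supp}\mu\times\{0\}$ in case (i), and $\xi\circ Q$ vanishes on $\{R=\kappa\}$ in case (ii). A quadratic polynomial with the latter property is a multiple of $\kappa-R$. In both cases fullness makes $\xi$ a multiple of $v$, necessarily a positive one. This is a contradiction. $\square$

### A.4. Proof of Theorem 2(iii)

For $X=Ay+b$ in $\mathfrak g$, put $h(X)=\chi(X)-\operatorname{tr}A$. This functional vanishes on brackets. When $w$ has a density $f$, (A2) becomes
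$$f(e^{tX}y)=e^{th(X)}f(y)\tag{A8}$$
for almost every $y$ whose trajectory stays in the interior of the stress event. Here $f$ is continuous, so (A8) holds for every such $y$.

Let $x(y)=c\cdot y$. The radial field $y$ belongs to $\mathfrak g$. Its bracket with $Ay+b$ is the constant field $\pm b$, so $f$ is constant along rays parallel to $b$ in the stress event. Since $f$ decays at infinity, $b=0$. Thus $\mathfrak g$ consists of linear fields. By homogeneity, (A8) extends to trajectories in $\{x>0\}$. By (A3), $\mathfrak gx$ is the whole dual space.

*The action of $\mathfrak g$ is irreducible.* Suppose that $E$ is a proper nonzero invariant subspace, with annihilator $E^\perp$. Then $x\notin E^\perp$. Consider the subalgebra $\mathfrak h=\{X\in\mathfrak g:Xx\in E^\perp\}$. Its flows preserve $E\cap\{x=1\}$, on which $f$ attains a positive maximum. Hence $h=0$ on $\mathfrak h$.

The orbit $\Omega$ of $x$ under the group generated by $\mathfrak h$ is open in $x+E^\perp$. It is a component of the set $\{\xi:\mathfrak h\xi=E^\perp\}$, so it is semialgebraic. It is unbounded, since otherwise the group would fix its centroid and have its orbits on ellipsoids. By the curve selection lemma (Bochnak *et al.* 1998), there is a piecewise smooth path $\xi_t=x\circ g_t$ in $\Omega$ such that $g_0$ is the identity, $|\xi_t|\to\infty$, and $\xi_t/|\xi_t|$ converges to some $\xi_\infty$.

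Choose $y_0\in E$ with $x(y_0)=1$, and choose $y_1$ with $\xi_\infty(y_1)>0$. For small $\varepsilon>0$ and all $y$ near $y_0+\varepsilon y_1$, we have $\xi_t(y)>0$ for every $t$. Thus $f(g_ty)=f(y)$ on an open set of $y$. The level sets of $f$ are bounded, so $g_t$ is bounded. This contradicts $|\xi_t|\to\infty$.

*The action is conformal.* An irreducible linear Lie algebra is the sum of a semisimple algebra $\mathfrak s$ and a centre consisting of real or complex scalars. We have $h=0$ on $\mathfrak s$.

If $\mathfrak s$ were noncompact, it would contain a nilpotent matrix $X\ne0$. Choose $y$ with $Xy\ne0$ and $x(y)\ne0$. The polynomial $x(e^{tX}y)$ eventually has constant sign, which we make positive by changing the sign of $y$ if necessary. Then $f$ is constant along an unbounded curve, which is impossible.

So $\mathfrak s$ generates a compact group $K$. Choose an inner product that is invariant under $K$ and under the scalars of modulus one in the centre. Because $\mathfrak gx$ is the whole dual space, these groups together act transitively on the unit sphere. The quotient of the sphere by $K$ is then a point or a circle. For $d\ge3$ the sphere is simply connected, so the quotient is a point. By (A8), $f$ is constant on each hemisphere $\{|y|=r,\ x>0\}$. Homogeneity gives the stated form. $\square$

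### A.5. Proofs of Theorem 3 and Corollary 1

Identity (1) extends to $\varphi=vp$ for every polynomial $p$ of degree at most two. To see this, multiply by cut-off functions of $v/\varepsilon$ and of $\varepsilon y$. The error terms tend to zero pointwise on $\{v>0\}$ and are bounded by a multiple of $1+|y|^3$.

Let $X=Ay+b\in\mathfrak g$, let $\xi=Xv$, and let $D^2=(y-m)^\top\Sigma^{-1}(y-m)$. By the definition of $m$ and $\Sigma$,
$$\mathbb E[V\,XD^2]=2\operatorname{tr}A\;\mathbb EV.$$
Taking $\varphi=v$, $v^2$ and $vD^2$ in (1), and writing $\chi=\chi(X)$, gives
$$\mathbb E\xi=-\chi\,\mathbb EV,\qquad 2\,\mathbb E[V\xi]=-\chi\,\mathbb EV^2,\qquad\mathbb E[D^2\xi]=-(d\chi+2\operatorname{tr}A)\,\mathbb EV .$$
Substituting these in (3), and using $\mathbb E[VD^2]=d\,\mathbb EV$, we obtain
$$\mathbb E[\omega\,Xv]=-2h(X)\,\mathbb EV,\qquad\mathbb E[\omega V]=0.\tag{A9}$$

Let $y^*$ be a mode. If $v(y^*)>0$, every flow can be run for a short time in both directions near $y^*$. Then (A8) forces $h\equiv0$.

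If $v(y^*)=0$ and $(Xv)(y^*)>0$, the flow of $X$ keeps nearby points of $\{v>0\}$ in that set for a fixed positive time. Then (A8) forces $h(X)\le0$. The linear functional $X\mapsto(Xv)(y^*)$ is nonzero, so $h$ is a multiple of it.

In either case there is a constant $\lambda$ such that $h(X)=-\lambda\,(Xv)(y^*)$ for all $X\in\mathfrak g$, and $\lambda v(y^*)=0$. By (A3) and (A9),
$$\mathbb E[\omega(W)\xi(W)]=2\lambda\,\mathbb EV\;\xi(y^*)$$
for every affine function $\xi$. This is (4).

For $\tau=0$, direct calculation from Theorem 2(i) gives $\mathbb E\omega=2$ and formula (5). In the setting of Theorem 2(iii), the radial field has $h=-(d+\nu)$. Hence $\lambda\ne0$ and $\mathbb E\omega\neq0$. $\square$

For the corollary, let $f_n$ be the density of $(\beta_n^{-1}Z\mid Z\in H_n)$. The functions $f_n^{-1/(d+\nu)}$ are convex. For such densities, weak convergence to a full law implies almost everywhere convergence to a density $f$ of the same class. It also implies a uniform bound $f_n(y)\le C(1+|y|)^{-d-\nu}$ (Han and Wellner 2016, section 3). All moments of order less than $\nu$ therefore converge.

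The convex functions $f_n^{-1/(d+\nu)}$ epi-converge, and their minimizers are bounded. Every limit point of $\beta_n^{-1}z_n^*$ is thus a mode of $f$ (Rockafellar and Wets 1998, Theorems 7.17 and 7.33). By Theorem 3, that mode is the single point $y^*=\mathbb E[\omega W]/\mathbb E\omega$.

This ratio is a smooth, affinely equivariant function of the moments of order at most three. Part (i) follows from moment convergence and the weak law of large numbers for uniformly integrable arrays.

If $\nu>6$, Lyapunov's central limit theorem and the delta method give asymptotic normality. The identity $\mathbb E[\omega V]=0$ holds for every law, so both $\hat z_n$ and $\tilde z_n$ lie on the boundary of $H_n$. For $a\ne0$, the limiting influence function of the coordinate $a\cdot u$ is
$$\frac{\omega(y)\,a\cdot(u-u^*)}{\mathbb E\omega}+v\,p(y)+\text{const},$$
for some polynomial $p$. Its restriction to $\{v=0\}$ has degree three, so it is not constant. Since $W$ has a density, its variance is positive. This proves (ii). $\square$
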